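\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\im}{\mathrm{i}}

\title{How Accurately Can a Narrow Depth 3 Network\\ Approximate the Maximum?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depth 3 ReLU networks of width $O(d^2)$ approximate the maximum of $d$ uniform inputs arbitrarily well in $L_2$. Narrower networks with exponentially bounded weights are known to incur some inverse-polynomial error. We ask what this error is, and we determine its exponent. With $m=d^{1+\gamma}$ neurons in the first hidden layer and $n=d^{\beta}$ in the second, where $0<\gamma<1$ and $\beta>0$, the optimal mean squared error is
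\[
d^{-2+o(1)}\max_{k\ge3}\ (d/m)^{k+1}\,n^{-\frac{k+1}{k-2}}.
\]
The $k$-th term comes from inputs whose $k$ largest coordinates are nearly tied. For equal widths the error is $d^{4+o(1)}m^{-8}$ when $d^{4/3}\le m\le d^2/7$, and infinitely many further regimes appear as the width approaches $d$. The width needed for arbitrary accuracy is $(1/4+o(1))d^2$. Along the way, we show that the optimal depth 2 error for the maximum of a fixed number $k\ge3$ of inputs is $n^{-(k+1)/(k-2)+o(1)}$. Our lower bounds place no restriction on the weights.
\end{abstract}

\section{Introduction}

A depth separation tells us that some architecture fails to reach a given accuracy. It rarely tells us what accuracy the architecture does reach, or which inputs are responsible for the error. Answering this takes a lower bound and a construction that agree, and such pairs are hard to find for explicit high-dimensional targets once there are two hidden layers.

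We give such a pair for the maximum function
\[
f_d(\bx)=\max\{x_1,\dots,x_d\}
\]
under the uniform distribution on $[0,1]^d$. Safran, Reichman and Valiant \cite{SRV} showed that depth 3 ReLU networks of width $d(d+1)$ approximate $f_d$ arbitrarily well. They also showed that networks of width $d^2/5$ with exponentially bounded weights have squared error at least $d^{-c}$, for an unspecified constant $c$. Their proof finds three coordinates that the first layer does not compare, and examines inputs on which these three are nearly tied for the lead. This suggests the following question.

\begin{quote}
\emph{What is the best accuracy of a depth 3 network below the quadratic threshold, and are three-way ties really what limits it?}
\end{quote}

The answer is a competition between ties of all sizes. A first layer of $m$ neurons can locate the leading coordinates up to about $1/m$. With probability about $(d/m)^{k-1}$, the top $k$ coordinates are indistinguishable at this resolution. The second layer must then act as a depth 2 network for $f_k$ on a cube of side $1/m$. Larger ties are rarer, but they are also much harder for depth 2. We prove that the most costly value of $k$ determines the optimal error up to a factor $d^{o(1)}$.

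When both layers have width $m$, the term for $k=3$ is smaller than the term for $k=5$ by a factor of $d^2$. Five-way ties govern the widths between $d^{4/3}$ and $d^2$, six-way ties take over below $d^{4/3}$, and so on without end. Table~\ref{tbl} lists the first few regimes.

\begin{table}[ht]
\centering
\caption{Optimal squared error of depth 3, width $m$ ReLU networks for $f_d$. Here $\tau>0$ is any small constant. The best constant predictor has error $\Theta(d^{-2})$.}\label{tbl}
\medskip
\small
\begin{tabular}{llll}
\toprule
Width & Error & Tie size & Reference\\
\midrule
$d^{10/9}\le m\le d^{20/17}$ & $d^{6+o(1)}m^{-48/5}$ & 7 & Cor.~\ref{cor:main}\\
$d^{20/17}\le m\le d^{4/3}$ & $d^{5+o(1)}m^{-35/4}$ & 6 & Cor.~\ref{cor:main}\\
$d^{4/3}\le m\le d^2/7$ & $d^{4+o(1)}m^{-8}$ & 5 (4 at the top end) & Cor.~\ref{cor:main}\\
$d^2/7\le m\le(\frac14-\tau)d^2$ & $\Omega(d^{-14})$ to $d^{-12+o(1)}$ & & Thms.~\ref{thm:up3}, \ref{thm:low3}\\
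$m\ge d^2/4+d$ & arbitrarily small & & Prop.~\ref{prop:zero}\\
\bottomrule
\end{tabular}
\end{table}

We next list our contributions and discuss earlier work. Sec.~\ref{sec:prelim} fixes notation, Sec.~\ref{sec:up} states the upper bounds, Sec.~\ref{sec:low} states the lower bounds, and Sec.~\ref{sec:sum} describes what remains open. All proofs are in the appendices.

\subsection*{Our contributions}
\begin{itemize}
\item We construct depth 3 networks of subquadratic width for $f_d$ (Thm.~\ref{thm:up3}) and prove a lower bound with the same exponent (Thm.~\ref{thm:low3}). The two hidden widths may vary independently. This gives the exponent of the width needed for error $d^{-c}$, for every $c>3$ (Cor.~\ref{cor:main}).
\item We determine the exponent of the optimal depth 2 rate for $f_k$ in every fixed dimension $k\ge3$ (Thms.~\ref{thm:up2} and~\ref{thm:low2}). ReLU neurons attain it, and arbitrary activations with arbitrary weights cannot improve it.
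\item We show that arbitrary accuracy at depth 3 takes width $(1/4+o(1))d^2$ (Prop.~\ref{prop:zero} and Thm.~\ref{thm:low3}). This depends on the activation: for softplus, width $2d$ is enough (Prop.~\ref{prop:soft}).
\end{itemize}

\subsection*{Related work}

\paragraph{Approximating the maximum}
The closest work is \cite{SRV}. Our depth 3 lower bound follows the plan of its Thm.~4.3: record the two heaviest coordinates of each first-layer neuron in a graph, and find a small cube on which the layer is affine. To make this plan tight, we use ties of all sizes, cubes of the largest possible order, and a constant fraction of all such cubes. The depth 2 exponent already appears in \cite[Prop.~C.1]{SRV}, as a lower bound under the Gaussian measure with logarithmic factors that depend on the weights. No matching construction is given there.

Dutta, Safran and Valiant \cite{DSV} reach error $\exp(-d^{\Omega(1)})$ at linear width and depth 46, by discarding all but a few candidates and hashing the survivors. We also isolate a few candidates, but we must do it with a single hidden layer.

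\paragraph{Exact computation}
Depth 2 networks cannot compute $f_3$ exactly \cite{MB,Saf}, whereas depth 3 networks of unrestricted width compute every $f_d$ \cite{BHRSY,Zim}. Safran \cite{Saf} used Tur\'an's theorem to prove superlinear width bounds at every constant depth, including $(1/8-o(1))d^2$ at depth 3. Those bounds allow arbitrary weights but give no estimate of the approximation error.

\paragraph{Sums of ridge functions}
Maiorov \cite{Mai} found the optimal rates for Sobolev classes. For individual radial functions, Oskolkov \cite{Osk} and Konovalov, Leviatan and Maiorov \cite{KLM} proved lower bounds through orthogonal polynomials on the ball. Thm.~\ref{thm:low2} adapts that approach to the maximum, using a differential operator that turns the maximum into a point mass. Zhu and Ren \cite{ZR} also test ridge sums against derivatives of a bump function, in a high-dimensional setting. Thm.~\ref{thm:up2} combines two familiar devices, discretizing an integral of ridge functions \cite{Pet} and randomly sampling a residual \cite{Mak}, with a frequency decomposition specific to the maximum.

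\section{Preliminaries and notation}\label{sec:prelim}

\paragraph{Notation and terminology}
We write $[d]=\{1,\dots,d\}$ and $\relu{u}=\max\{0,u\}$. A \emph{ridge function} is a function $\bx\mapsto\sigma(\bw\cdot\bx)$, where $\sigma:\R\to\R$ is Borel measurable and locally bounded. For integers $k\ge3$ and reals $\gamma,\beta>0$, let
\[
\rho_k=\frac{k+1}{k-2}\in(1,4],\qquad
\kappa(\gamma,\beta)=2+\min_{k\ge3}\big((k+1)\gamma+\rho_k\beta\big).
\]
The constants $c,C>0$ and those hidden in asymptotic notation may depend on fixed parameters such as $k,\gamma,\beta,\eta,\tau$. They never depend on $d,m,n$ or on the weights.

\paragraph{Neural networks}
Networks are fully connected and feed-forward, have biases, and end in an affine output neuron. A network with $L-1$ hidden layers has \emph{depth} $L$, and its \emph{width} is the size of its largest hidden layer. The activation is the ReLU unless we say otherwise.

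\paragraph{Approximation error}
The \emph{error} of a network $\Ncal$ with $d$ inputs is $\int_{[0,1]^d}(\Ncal-f_d)^2$. We let $\Err_2(k;n)$ be the infimum of the error over depth 2 networks with $k$ inputs and at most $n$ hidden neurons. We let $\Err_3(d;m,n)$ be the infimum over depth 3 networks with $d$ inputs and at most $m$ and $n$ neurons in the first and second hidden layers.

\section{Narrow ReLU approximations}\label{sec:up}

We start with the depth 2 networks that will resolve near ties.

\begin{theorem}\label{thm:up2}
For every fixed $k\ge3$, we have $\Err_2(k;n)\le n^{-\rho_k+o(1)}$ as $n\to\infty$.
\end{theorem}

The proof, in Appendix~\ref{app:up2}, splits $f_k$ into pieces whose frequencies lie in dyadic boxes. A piece that needs $N$ ridge directions has squared norm $O(N^{-\rho_k})$. We discard it if $N>n$. Otherwise we spend about $n/N$ neurons on each direction, which reduces its squared error by a factor $(N/n)^4$. The interpolation errors are made independent and centered, so that they do not accumulate across directions.

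Our main construction is the following.

\begin{theorem}\label{thm:up3}
Fix $0<\gamma\le1$ and $\beta>0$. If $m=d^{1+\gamma+o(1)}$ and $n=d^{\beta+o(1)}$, then
\[
\Err_3(d;m,n)\le d^{-\kappa(\gamma,\beta)+o(1)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:up3}. The first layer divides the top of $[0,1]$ into cells of length about $1/m$, and the second applies Thm.~\ref{thm:up2} to the coordinates in the highest occupied cell. The difficulty is that neither this cell nor these coordinates are known in advance, and no layer is left to look for them. A separate subnetwork for each possibility would spoil the exponent. We instead sort almost all inputs into very few types, so that within each type the tied values are fixed linear combinations of first-layer outputs. A type records a few distinguishing bits of the candidates, as in the fusion trees of Fredman and Willard \cite{FW}.

At quadratic width the error can be removed altogether. The next statement reduces the width $d(d+1)$ of \cite[Thm.~3.3]{SRV} by applying its penalty terms to two halves of the input.

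\begin{proposition}\label{prop:zero}
If $d\ge2$ and $m\ge d^2/4+d$, then $\Err_3(d;m,m)=0$.
\end{proposition}

\section{Approximation lower bounds}\label{sec:low}

\subsection{No activation improves the depth 2 exponent}

\begin{theorem}\label{thm:low2}
For every $k\ge3$ there is $c_k>0$ such that every sum $g$ of $n\ge1$ ridge functions satisfies
\[
\int_{[0,1]^k}(g-f_k)^2\ge c_k\,n^{-\rho_k}.
\]
\end{theorem}

Together with Thm.~\ref{thm:up2}, this gives $\Err_2(k;n)=n^{-\rho_k+o(1)}$. The proof, in Appendix~\ref{app:low2}, builds orthogonal test functions that annihilate every ridge function in the $n$ given directions. The size of the weights therefore plays no role. The correlation of each test function with the maximum is computed exactly.

\subsection{Near ties of every size limit depth 3}

\begin{theorem}\label{thm:low3}
Fix $k\ge3$ and $\tau>0$. There is $c>0$ such that for all sufficiently large $d$, all $n\ge1$, and all $m$ with $d\le m\le\big(\frac1{2(k-1)}-\tau\big)d^2$,
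\[
\Err_3(d;m,n)\ge c\,d^{-2}(d/m)^{k+1}\,n^{-\rho_k}.
\]
The bound remains true if the second hidden layer uses arbitrary measurable, locally bounded activations.
\end{theorem}

The proof is in Appendix~\ref{app:low3}. It shows that a first layer with arbitrary weights has, up to a constant, no better resolution than one with $m/d$ thresholds per coordinate. The following observation shows that the activation of the first layer cannot also be arbitrary.

\begin{proposition}\label{prop:soft}
For every $d\ge2$, depth 3 networks of width $2d$ with the softplus activation $u\mapsto\ln(1+e^u)$ achieve arbitrarily small error.
\end{proposition}

\subsection{The exponents match}

For $k\ge4$, let $\mu_k=\big(1-\frac{3}{(k-1)(k-2)}\big)^{-1}$. This is the sequence $2,\frac43,\frac{20}{17},\frac{10}9,\dots$, which decreases to $1$.

\begin{corollary}\label{cor:main}
The following hold as $d\to\infty$.
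\begin{enumerate}
\item Fix $0<\gamma<1$ and $\beta>0$. If $m=d^{1+\gamma+o(1)}$ and $n=d^{\beta+o(1)}$, then
\[
\Err_3(d;m,n)=d^{-\kappa(\gamma,\beta)+o(1)}.
\]
\item Fix $k\ge5$. If $d^{\mu_k}\le m\le\min\{d^{\mu_{k-1}},d^2/7\}$, then
\[
\Err_3(d;m,m)=d^{k-1+o(1)}\,m^{-\frac{k^2-1}{k-2}}.
\]
\item Fix $c>3$. The least width of a depth 3 network with error at most $d^{-c}$ is
\[
d^{\min\{2,\mu(c)\}+o(1)},\qquad\text{where}\quad\mu(c)=\max_{k\ge3}\frac{(c+k-1)(k-2)}{k^2-1}.
\]
For $c>14$ it is $(1/4+o(1))d^2$.
\end{enumerate}
\end{corollary}

Since $\mu(12)=2$, a polynomial saving over quadratic width is possible exactly when $c<12$.

\section{Summary}\label{sec:sum}

Between linear and quadratic width, the optimal depth 3 error for the maximum is set by two quantities: the resolution of the first layer, and the depth 2 rate for the maximum of a few numbers. We determined the exponents of both. The size of the ties that dominate the error grows without bound as the width exponent decreases to $1$.

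Our bounds leave a factor $d^{o(1)}$ undetermined. They also leave a gap for widths between $d^2/6$ and $d^2/4$, where the error exponent lies between $12$ and $14$. In that range the first layer can compare some pair in every set of four coordinates, and we do not know whether the second layer can profit from this. It would also be interesting to find the corresponding formula for the median, where the candidates are far more numerous.

\appendix

\section{Proofs from Sec.~\ref{sec:up}}

\subsection{Proof of Thm.~\ref{thm:up2}}\label{app:up2}

Fix $0<\eta<1$, let $n\ge2$, and put $M=\lceil n^\eta\rceil$. Let $\|\cdot\|$ denote the norm of $L_2([0,1]^k)$. We construct a network $\Ncal$ with $O(M^kn\log^kn)$ neurons such that
\[
\|\Ncal-f_k\|=O(n^{-\rho_k/2}\log^kn).
\]
This suffices, since $\eta$ is arbitrary and $\Err_2(k;\cdot)$ is nonincreasing. Fix an integer $A\ge\max\{k,2/\eta\}$. Then $M^{-A}\le n^{-2}\le n^{-\rho_k/2}$.

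\paragraph{Step 1: Smooth functions.}
Any fixed $G\in C^\infty(\R^k)$ can be approximated on the cube with uniform error $O(n^{-2})$ by $O(M^kn)$ neurons. Indeed, $G$ agrees on the cube with a smooth $2\pi$-periodic function $\sum_{\xi\in\Z^k}c_\xi\cos(\xi\cdot\bx+\phi_\xi)$, whose coefficients decay faster than any power. Dropping the terms with $\|\xi\|_\infty>M$ costs $O(M^{-A})$. In each remaining term, interpolate the cosine linearly on $n$ equal pieces of the range of $\xi\cdot\bx$. This costs at most $\sum_\xi|c_\xi|\,\|\xi\|_1^2/n^2=O(n^{-2})$.

\paragraph{Step 2: Decomposing the maximum.}
Let $\chi$ be a smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\omega(u)=\one\{u>0\}\chi(u)$. On the cube we have $f_k=G-F$, where
\[
G(\bx)=\int_0^\infty\prod_{i=1}^k\chi(t-x_i)\,dt,\qquad
F(\bx)=\int_\R\prod_{i=1}^k\omega(t-x_i)\,dt.
\]
This holds because the integrands agree for $t>f_k(\bx)$, the second vanishes for smaller $t$, and the first equals $1$ on $[0,f_k(\bx)]$. The function $G$ is smooth, so it remains to approximate $F$.

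The Fourier transform $\widehat\omega(\xi)=\int\omega(u)e^{-2\pi\im\xi u}du$ is smooth, and it equals $(1+\widehat{\chi'}(\xi))/(2\pi\im\xi)$ for $\xi\ne0$. Hence its $l$-th derivative is $O((1+|\xi|)^{-1-l})$. Take a smooth even $\varphi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define real Schwartz functions $\omega_j$ by
\[
\widehat\omega_0=\varphi\,\widehat\omega,\qquad
\widehat\omega_j(\xi)=\big(\varphi(2^{-j}\xi)-\varphi(2^{1-j}\xi)\big)\widehat\omega(\xi)\quad(j\ge1),
\]
and put $b_j(\zeta)=2^j\widehat\omega_j(2^j\zeta)$. Each derivative of $b_j$, including the zeroth, is bounded uniformly in $j$. Moreover, $b_j$ vanishes for $|\zeta|\ge2$, and also for $|\zeta|\le1/2$ when $j\ge1$.

The partial sums of $\sum_j\omega_j$ are convolutions of $\omega$ with an approximate identity, so they converge to $\omega$ in $L_k(\R)$. By H\"older's inequality, we have uniformly in $\bx$ that
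\[
F=\lim_{J\to\infty}\sum_{\bj\in\{0,\dots,J\}^k}F_\bj,\qquad
F_\bj(\bx)=\int_\R\prod_{i=1}^k\omega_{j_i}(t-x_i)\,dt.
\]
Consider one $\bj$, and permute the coordinates so that $j_1\le\dots\le j_k$. Put
\[
B_i=2^{j_i},\qquad B=B_{k-1},\qquad N=B_1\cdots B_{k-2}\le B^{k-2},\qquad y_i=x_k-x_i.
\]
Fourier inversion in the first $k-1$ factors gives
\begin{equation}\label{eq:piece}
F_\bj(\bx)=\frac1{B_k}\int_{\R^{k-1}}a(\zeta)\,e^{2\pi\im\sum_{i<k}B_i\zeta_iy_i}\,d\zeta,\qquad
a(\zeta)=b_{j_k}\Big(-\sum_{i<k}\frac{B_i\zeta_i}{B_k}\Big)\prod_{i<k}b_{j_i}(\zeta_i).
\end{equation}
The function $a$ is supported in $[-2,2]^{k-1}$, and each of its derivatives is bounded uniformly in $\bj$. It vanishes identically if $B_k>4kB$. Thus only $O((j+1)^{k-2})$ nonzero pieces have $B=2^j$. Plancherel's theorem in $\by$, for each fixed $x_k$, gives $\|F_\bj\|^2\le C/(NB^3)$.

The finitely many nonzero pieces with $B=1$ are smooth, and Step~1 handles them. We discard the pieces with $N>n$, all of which have $B>n^{1/(k-2)}$, and the pieces with $B>n^2$. Their norms sum to at most
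\[
Cn^{-1/2}\sum_{2^j>n^{1/(k-2)}}(j+1)^{k-2}2^{-3j/2}+C\sum_{2^j>n^2}(j+1)^{k-2}2^{-3j/2}=O(n^{-\rho_k/2}\log^kn).
\]
There remain $O(\log^kn)$ pieces, each with $B\ge2$ and $N\le n$. It suffices to approximate each of them to within $O(n^{-\rho_k/2})$ using $O(M^kn)$ neurons.

\paragraph{Step 3: Choosing the directions.}
Since $B\ge2$, we have $1/2\le|\zeta_{k-1}|\le2$ on the support of $a$. Substitute $\zeta=(r\bs,r)$ in (\ref{eq:piece}), with $\bs\in\R^{k-2}$ and $r\in\R$. This gives
\[
F_\bj(\bx)=\frac1{B_k}\int_{\R^{k-2}}g(\bs,\ell_\bs(\bx))\,d\bs,\qquad
\ell_\bs(\bx)=By_{k-1}+\sum_{i\le k-2}s_iB_iy_i,
\]
where $g(\bs,t)=\mathrm{Re}\int a(r\bs,r)|r|^{k-2}e^{2\pi\im rt}dr$. The function $g$ vanishes unless $\|\bs\|_\infty\le4$. By integration by parts in $r$, both $g$ and each of its derivatives are $O((1+|t|)^{-A})$, uniformly in $\bj$.

Fix $\bx$ in the cube and let $H(\bs)=g(\bs,\ell_\bs(\bx))$. Since $|y_i|\le1$, we have $|\partial_{s_i}^AH|\le CB_i^A$. Consider the lattice $\Lambda=\prod_{i\le k-2}(MB_i)^{-1}\Z$, whose fundamental cell has volume $v=M^{2-k}/N$. Poisson summation gives
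\[
\Big|v\sum_{\bs\in\Lambda}H(\bs)-\int H\Big|
\le\sum_{\nu\in\Z^{k-2}\setminus\{0\}}\big|\widehat H\big((MB_i\nu_i)_i\big)\big|
\le C\sum_{\nu\ne0}(M\|\nu\|_\infty)^{-A}=O(M^{-A}).
\]
In the second inequality we integrated by parts $A$ times in a coordinate with the largest $|\nu_i|$.

The set $S=\Lambda\cap[-4,4]^{k-2}$ has $O(1/v)$ points. Put $g_\bs(t)=g(\bs,t)\varphi(t/M)$, which differs from $g(\bs,t)$ by $O(M^{-A})$. Then, uniformly on the cube,
\begin{equation}\label{eq:ridge}
F_\bj(\bx)=\frac v{B_k}\sum_{\bs\in S}g_\bs(\ell_\bs(\bx))+O(M^{-A}).
\end{equation}

\paragraph{Step 4: Choosing the breakpoints.}
Each $g_\bs$ vanishes outside $[-2M,2M]$ and satisfies $|g_\bs''|\le C$. Apply Lemma~\ref{lem:interp} with $h=1/\lceil n/N\rceil$, independently for each $\bs\in S$, and replace $g_\bs$ by the resulting $\tilde g_\bs$ in (\ref{eq:ridge}). We obtain a network with $O(v^{-1}Mn/N)=O(M^{k-1}n)$ neurons.

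At each $\bx$, the errors $(\tilde g_\bs-g_\bs)(\ell_\bs(\bx))$ are independent, centered and $O(h^2)$. They vanish unless $|\ell_\bs(\bx)|\le2M$. This condition holds on a set of measure at most $4M/B$, because the coefficient of $x_{k-1}$ in $\ell_\bs$ is $-B$. Therefore
\[
\E\Big\|\frac v{B_k}\sum_{\bs\in S}(\tilde g_\bs-g_\bs)\circ\ell_\bs\Big\|^2
\le\frac{Cvh^4M}{B^3}\le\frac{C}{NB^3}\Big(\frac Nn\Big)^4\le Cn^{-\rho_k}.
\]
Here we used $vM\le1/N$, then $NB^3\ge N^{\rho_k}$, $N\le n$ and $\rho_k\le4$. Some outcome of the random choices meets this bound. \qed

\subsection{Proof of Thm.~\ref{thm:up3}}\label{app:up3}

Fix $0<\eta<\min\{\gamma,\beta\}/5$ and an integer $K\ge3$ with $\eta(K-1)\ge\kappa(\gamma,\beta)$. For large $d$, put
\[
M=\lceil d^\eta\rceil,\qquad s=\lfloor(\gamma-3\eta)\log_2d\rfloor,\qquad\delta=\frac{1}{2^sdM}.
\]
Divide the \emph{window} $(1-M/d,1]$ into $M^2$ equal \emph{blocks}, and divide each block into $2^s$ \emph{cells} of the form $(t,t+\delta]$. The window has $\Delta=2^sM^2=O(d^{\gamma-\eta})$ cells, and $d\delta=\Theta(d^{-(\gamma-2\eta)})$. We count $[0,1-M/d]$ as one further cell.

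\paragraph{Step 1: Gating.}
A \emph{feature} is a function $\sum_{i=1}^d\phi_i(x_i)$ on the cube in which each $\phi_i$ is affine on every cell. It is an \emph{integer feature} if every $\phi_i$ is integer-valued. A \emph{gate} is the common zero set of finitely many integer features.

\begin{lemma}\label{lem:gate}
Let $p_1,\dots,p_r$ be features, $\Omega_1,\dots,\Omega_r$ gates, and $c_1,\dots,c_r$ reals. Then $\sum_jc_j\one_{\Omega_j}\relu{p_j}$ is an $L_2$ limit of depth 3 networks with hidden layers of sizes $d(2\Delta+1)$ and $3r$.
\end{lemma}

\begin{proof}
Consider a feature $p$ and a gate $\Omega$ defined by $q_1,q_2,\dots$. Let $R\ge1$ be an integer that bounds $|p|$ and all $|q_l|$. Then $\Omega$ is the zero set of the single integer feature $q=\sum_l(2R+1)^lq_l$. The tent function
\[
h(u)=\relu u-2\relu{u-R}+\relu{u-2R}
\]
equals $\relu u$ for $u\le R$ and vanishes outside $(0,2R)$. Hence $\one_\Omega\relu p=h(p+3Rq)$, which is a combination of three ReLUs of features.

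Every feature is an affine combination of the functions $\relu{x_i}$, $\relu{x_i-t}$ and $\one\{x_i>t\}$, where $t$ ranges over the $\Delta$ left endpoints of the cells in the window. Replace each indicator by $(\relu{x_i-t}-\relu{x_i-t-\epsilon})/\epsilon$. This gives a network of the stated size, which converges pointwise and boundedly to the desired function as $\epsilon\downarrow0$.
\end{proof}

\paragraph{Step 2: Types.}
Call $\bx$ \emph{regular} if some coordinate lies in the window and the highest occupied block contains $p\le K$ coordinates. By a union bound over blocks,
\begin{equation}\label{eq:irregular}
\Pr[\bx\text{ is not regular}]\le e^{-M}+M^2\binom d{K+1}(dM)^{-(K+1)}=O(d^{-\kappa(\gamma,\beta)}).
\end{equation}

A coordinate $i$ with $x_i$ in the window receives a binary \emph{label} of length $L=s+\lceil\log_2d\rceil$. Its first $s$ bits give the position of the cell of $x_i$ within its block, counted from the top, with the most significant bit first. The other bits encode $i-1$. For fixed $i$, the label depends only on the cell of $x_i$.

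For regular $\bx$, list the labels in the highest occupied block in lexicographic order, $\lambda_1<\dots<\lambda_p$. For $a<p$, let $\pi_a$ be the first position where $\lambda_a$ and $\lambda_{a+1}$ differ. The \emph{signature} of a label is its restriction to the positions $\pi_1,\dots,\pi_{p-1}$. The signatures $\sigma_1,\dots,\sigma_p$ of the $p$ labels are distinct, since for $a<b$ the labels $\lambda_a,\lambda_b$ first differ at $\min\{\pi_a,\dots,\pi_{b-1}\}$. The \emph{type} of $\bx$ consists of the block, the number $p$, the positions $\pi_a$ and the signatures $\sigma_a$. There are at most $M^2KL^K2^{K^2}=O(d^{3\eta})$ types.

Fix a type $T$ that occurs, and let $\Omega_T$ be the set of inputs of this type. Let $\chi_{a,i}(x_i)$ be the indicator that $x_i$ lies in the block of $T$ and that the label of $i$ has signature $\sigma_a$. We claim that $\bx\in\Omega_T$ if and only if
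\begin{enumerate}
\item[(i)] no coordinate lies above the block, and exactly $p$ lie in it;
\item[(ii)] $\sum_i\chi_{a,i}(x_i)=1$ for every $a\le p$;
\item[(iii)] $\sum_i\big(\chi_{a,i}(x_i)-\chi_{a+1,i}(x_i)\big)\cdot(\text{bit $l$ of the label of $i$})=0$ for all $a<p$ and $l<\pi_a$.
\end{enumerate}
Necessity is immediate. Conversely, (i) and (ii) say that the block holds $p$ coordinates, one for each signature. By (iii), the labels with signatures $\sigma_a$ and $\sigma_{a+1}$ agree before position $\pi_a$. At that position their bits are $0$ and $1$, as recorded in the signatures. So the labels are in increasing order with the prescribed first differences, and $\bx$ has type $T$. All three conditions are equations in integer features, so $\Omega_T$ is a gate.

\paragraph{Step 3: The network.}
The type determines the number $k=k(T)$ of coordinates in the highest occupied cell: it is the least $a$ with $\pi_a\le s$, or $p$ if there is none. These coordinates have the labels $\lambda_1,\dots,\lambda_k$. Write $t(x)$ for the left endpoint of the cell of $x$, and define the features
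\[
u_0^T=\sum_i\chi_{1,i}(x_i)\,t(x_i),\qquad
u_a^T=\sum_i\chi_{a,i}(x_i)\,\frac{x_i-t(x_i)}\delta\quad(1\le a\le k).
\]
On $\Omega_T$ we have $f_d=u_0^T+\delta f_k(u_1^T,\dots,u_k^T)$.

Let $n'=\lceil d^{\beta-4\eta}\rceil$. For $3\le k\le K$, Thm.~\ref{thm:up2} gives a depth 2 network $\Ncal_k$ for $f_k$ with $n'$ neurons and error $\varepsilon_k=O((n')^{-\rho_k+\eta})$. For $k=1,2$, take the exact networks $\relu{u_1}$ and $\relu{u_1}+\relu{u_2-u_1}$. Define
\[
\Psi=\sum_T\one_{\Omega_T}\Big(u_0^T+\delta\,\Ncal_{k(T)}\big(u_1^T,\dots,u_{k(T)}^T\big)\Big).
\]
Since $u_0^T=[u_0^T]_+$ and $1=\relu1$, each type contributes at most $n'+2$ terms of the form in Lemma~\ref{lem:gate}. Thus $\Psi$ is a limit of networks with hidden layers of sizes $O(d^{1+\gamma-\eta})$ and $O(d^{\beta-\eta})$. For large $d$ these sizes are at most $m$ and $n$, so $\Err_3(d;m,n)\le\int(\Psi-f_d)^2$.

\paragraph{Step 4: The error.}
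On inputs that are not regular, $\Psi=0$ and the squared error is at most $1$. For the others, condition on the cells of all $d$ coordinates. This fixes the type and the tied coordinates, and leaves $u_1^T,\dots,u_k^T$ independent and uniform on $[0,1]$. The conditional error is therefore $\delta^2\varepsilon_k$, or $0$ if $k\le2$. Some cell of the window contains $k$ coordinates with probability at most $\Delta(d\delta)^k=M(d\delta)^{k-1}$. With (\ref{eq:irregular}), we get
\begin{align*}
\Err_3(d;m,n)&\le O(d^{-\kappa(\gamma,\beta)})+\sum_{k=3}^KMd^{-2}(d\delta)^{k+1}\varepsilon_k\\
&=O\big(d^{-\kappa(\gamma-2\eta,\,\beta-4\eta)+(1+\beta)\eta}\big).
\end{align*}
Finally, $\kappa(\gamma-2\eta,\beta-4\eta)\ge\big(1-\frac{4\eta}{\min\{\gamma,\beta\}}\big)\kappa(\gamma,\beta)$, and $\eta$ can be taken arbitrarily small. \qed

\subsection{Proof of Prop.~\ref{prop:zero}}

Split $[d]$ into halves $I,J$ of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$. The first layer consists of all $\relu{x_i}$, and of $\relu{x_i-x_j}$ for all $i<j$ in the same half. Let $P_i=\sum_j\relu{x_j-x_i}$, summed over the half that contains $i$. Since $\relu{-u}=\relu u-u$, on the cube each $P_i$ is a linear combination of first-layer outputs. Consider
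\[
\Ncal_\alpha=\sum_{j\in J}\relu{x_j-\alpha P_j}+\sum_{i\in I,\,j\in J}\relu{x_i-x_j-\alpha P_i-\alpha P_j}.
\]
Each hidden layer has at most $d^2/4+d$ neurons. If the coordinates are distinct, then $P_i=0$ for the largest coordinate of each half, and $P_i>0$ for all others. Hence, as $\alpha\to\infty$, the network converges boundedly and almost everywhere to
\[
\max_{j\in J}x_j+\relu{\max_{i\in I}x_i-\max_{j\in J}x_j}=f_d(\bx).
\]
Its error therefore tends to $0$. \qed

\section{Proofs from Sec.~\ref{sec:low}}

\subsection{Proof of Thm.~\ref{thm:low2}}\label{app:low2}

Let $D=k-1$, let $U$ be the unit ball of $\R^D$, and let $f(\by)=\max\{0,y_1,\dots,y_D\}$. For $x_k=t\in[1/3,2/3]$ and $x_i=t+y_i/3$ with $\by\in U$, the point $\bx$ lies in the cube and $f_k(\bx)=t+f(\by)/3$. For fixed $t$, the function $3(g-t)$ is a sum of $n$ ridge functions of $\by$. It therefore suffices to prove
\[
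\|f-g\|^2_{L_2(U)}\ge c\,n^{-\rho_k}\qquad\text{for}\quad g(\by)=\sum_{j=1}^n\sigma_j(\bw_j\cdot\by),\quad\|\bw_j\|_2=1.
\]
Norms and inner products of functions of $\by$ are now taken in $L_2(U)$. Let $\nu$ be the uniform probability measure on the unit sphere of $\R^D$.

\paragraph{Two identities.}
Let $\Phi$ be compactly supported and of class $C^D$, with Lipschitz derivatives of order $D$. Almost everywhere, $\sum_i\partial_if=1-\one\{\by\le0\}$. Integration by parts gives
\begin{equation}\label{eq:delta}
\int_{\R^D}f\cdot(\partial_1+\dots+\partial_D)\,\partial_1\cdots\partial_D\Phi=\int_{\by\le0}\partial_1\cdots\partial_D\Phi=\Phi(0).
\end{equation}

Next, let $P$ be a homogeneous polynomial of degree $2j\ge2$. The constant $P(\partial)\|\by\|_2^{2j}$ does not change when $P$ is rotated, and the average of $P$ over rotations is $\|\cdot\|_2^{2j}\int P\,d\nu$. The Laplacian of $\|\by\|_2^{2i}$ is $2i(2i+D-2)\|\by\|_2^{2i-2}$. Hence
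\begin{equation}\label{eq:avg}
P(\partial)\|\by\|_2^{2j}=a_j\int P\,d\nu,\qquad
a_j=(2j)!\prod_{i=1}^j\Big(1+\frac{D-1}{2i-1}\Big)=\Theta\big((2j)!\,j^{(D-1)/2}\big).
\end{equation}

\paragraph{A polynomial that vanishes in all $n$ directions.}
Let $r\ge r_0=\lceil(2n\,(k-2)!)^{1/(k-2)}\rceil$. The homogeneous polynomials of degree $r$ form a subspace of $L_2(\nu)$ of dimension $H=\binom{r+k-2}{k-2}\ge2n$. Those that vanish at $\bw_1,\dots,\bw_n$ have an orthonormal basis $q_1,\dots,q_J$ with $J\ge H/2$. Extend it to an orthonormal basis $q_1,\dots,q_H$ of the whole space. The sum $\sum_{i\le H}q_i^2$ does not depend on the basis, so it is rotation invariant and equals $H$ on the sphere. Thus $p=H^{-1}\sum_{i\le J}q_i^2$ is homogeneous of degree $2r$, and
\[
p(\bw_j)=0\ \text{ for all }j,\qquad0\le p\le1\ \text{ on the sphere},\qquad\int p\,d\nu\ge\tfrac12.
\]

\paragraph{The test functions.}
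Let $\lambda=2r+k$, and put
\[
Q(\xi)=(\xi_1+\dots+\xi_D)\,\xi_1\cdots\xi_D\,p(\xi),\qquad
V(\by)=\relu{1-\|\by\|_2^2}^\lambda,\qquad\psi_r=Q(\partial)V.
\]
The polynomial $Q$ is homogeneous of degree $\lambda$. The function $V$ is of class $C^{\lambda-1}$, with Lipschitz derivatives of order $\lambda-1$. Hence $\psi_r$ vanishes outside $U$ and is a polynomial of degree at most $\lambda$ inside it. For every smooth $u$,
\begin{equation}\label{eq:parts}
\langle\psi_r,u\rangle=(-1)^\lambda\int_UV\cdot Q(\partial)u.
\end{equation}

By (\ref{eq:parts}), $\psi_r$ is orthogonal to all polynomials of degree less than $\lambda$. So the functions $\psi_r$, $r\ge r_0$, are pairwise orthogonal. Since $Q(\bw_j)=0$, (\ref{eq:parts}) also shows that $\psi_r$ is orthogonal to $\sigma(\bw_j\cdot\by)$ for every smooth $\sigma$. The image of the signed measure $\psi_r\,d\by$ under $\by\mapsto\bw_j\cdot\by$ is therefore zero for each $j$, and $\langle\psi_r,g\rangle=0$.

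To compute $\langle\psi_r,f\rangle$, apply (\ref{eq:delta}) with $\Phi=p(\partial)V$. Only the term $(-1)^r\binom\lambda r\|\by\|_2^{2r}$ of $V$ contributes to $\Phi(0)$. By (\ref{eq:avg}) and $\binom\lambda r\ge\binom{2r}r\ge4^r/(2\sqrt r)$,
\[
\langle\psi_r,f\rangle^2=\Big(\binom\lambda ra_r\int p\,d\nu\Big)^2\ge c\,16^r\big((2r)!\big)^2r^{k-3}.
\]
To compute $\|\psi_r\|$, apply (\ref{eq:parts}) with $u=Q(\partial)(1-\|\by\|_2^2)^\lambda$. Here $Q(\partial)u=(-1)^\lambda Q(\partial)^2\|\by\|_2^{2\lambda}$. We have $Q^2\le D$ on the sphere and $V\le e^{-\lambda\|\by\|_2^2}$. So (\ref{eq:avg}) gives
\[
\|\psi_r\|^2=a_\lambda\int Q^2d\nu\int_UV\le C\,(2\lambda)!\,\lambda^{-1/2}\le C\,16^r\big((2r)!\big)^2r^{2k-1}.
\]
The last step uses $(2\lambda)!\le Cr^{2k}(4r)!$ and $\binom{4r}{2r}\le16^r/\sqrt r$. By Bessel's inequality,
\[
\|f-g\|^2\ge\sum_{r\ge r_0}\frac{\langle\psi_r,f\rangle^2}{\|\psi_r\|^2}\ge c\sum_{r\ge r_0}r^{-k-2}\ge c'r_0^{-(k+1)}\ge c''n^{-\rho_k},
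\]
as required. \qed

\subsection{Proof of Thm.~\ref{thm:low3}}\label{app:low3}

Fix a network. First-layer neurons with zero weight vector are constant, and we ignore them. For every other first-layer neuron, join two indices carrying its two largest weights in absolute value by an edge, breaking ties arbitrarily. This defines a graph on $[d]$ with at most $m$ edges. By Thm.~\ref{thm:super}, at least a fraction $\alpha=\alpha(k,\tau)>0$ of the $k$-subsets of $[d]$ are independent. Put
\[
J=\Big\lceil\frac{26k^2m}{\alpha d}\Big\rceil,\qquad\delta=\frac1{dJ},\qquad t_j=1-\frac1d+j\delta\quad(0\le j<J).
\]
Since $m\ge d$, we have $\delta=\Theta(1/m)$.

Choose uniformly a $k$-set $I\subseteq[d]$, an index $j\in\{0,\dots,J-1\}$, and values $z_i\in[0,1-1/d]$ for $i\notin I$, all independently. They define the $k$-dimensional cube
\[
S=\{\bx:\ x_i\in(t_j,t_j+\delta)\text{ for }i\in I,\quad x_i=z_i\text{ for }i\notin I\}.
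\]
Say that a neuron \emph{cuts} $S$ if its pre-activation $\bw\cdot\bx+w_0$ vanishes somewhere on $S$.

\paragraph{Many cubes are not cut.}
Fix a neuron with edge $\{a,b\}$, and scale its pre-activation so that $|w_a|=1\ge|w_b|\ge|w_i|$ for all other $i$. If it cuts $S$, then $|Y|\le k\delta$, where
\[
Y=t_j\sum_{i\in I}w_i+\sum_{i\notin I}w_iz_i+w_0.
\]
Condition on a set $I$ that is independent in the graph. There are three cases.
\begin{itemize}
\item If $a\notin I$, the randomness of $z_a$ gives $\Pr[|Y|\le k\delta]\le2k\delta/(1-1/d)\le4k\delta$.
\item If $a\in I$ and $|w_b|\ge1/(2k)$, then $b\notin I$, and the randomness of $z_b$ gives probability at most $8k^2\delta$.
\item If $a\in I$ and $|w_b|<1/(2k)$, then $|\sum_{i\in I}w_i|\ge1/2$. As $j$ varies, $Y$ runs through an arithmetic progression with step at least $\delta/2$ in absolute value. The probability is at most $(4k+1)/J\le5k/J$.
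\end{itemize}
We have $\Pr[a\in I]=k/d$. So the probability that $I$ is independent and this neuron cuts $S$ is at most $8k^2\delta+5k^2/(dJ)=13k^2\delta$. Since $13k^2\delta m\le\alpha/2$, with probability at least $\alpha/2$ no neuron cuts $S$.

\paragraph{Summing the errors.}
If no neuron cuts $S$, then every first-layer output is affine on $S$. The network then restricts to a sum of $n$ ridge functions of $\mathbf u=((x_i-t_j)/\delta)_{i\in I}\in(0,1)^k$. On $S$ we also have $f_d=t_j+\delta f_k(\mathbf u)$. By Thm.~\ref{thm:low2}, the mean squared error over $S$ is at least $c_k\delta^2n^{-\rho_k}$.

For each pair $(I,j)$, the union of the cubes $S$ over all choices of the $z_i$ is a box. These boxes are disjoint and have equal volumes, so a uniform point of the random cube $S$ is uniform on their union. The volume of this union is
\[
\binom dkJ\delta^k(1-1/d)^{d-k}\ge c\,(d\delta)^{k-1}.
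\]
The error of the network is therefore at least
\[
c\,(d\delta)^{k-1}\cdot\frac\alpha2\cdot c_k\delta^2n^{-\rho_k}=\Omega\big(d^{-2}(d/m)^{k+1}n^{-\rho_k}\big).
\]
We used nothing about the second-layer activations beyond measurability and local boundedness. \qed

\subsection{Proof of Prop.~\ref{prop:soft}}

Let $\sigma(u)=\ln(1+e^u)$ and fix $\alpha>0$. As $R\to\infty$, we have $\sigma(x+R)-R\to x$ and $e^R\sigma(\alpha x-R)\to e^{\alpha x}$ uniformly on $[0,1]$. We also have $\sigma(Ru)/R\to\relu u$ uniformly on $\R$. So the function
\[
\sum_{i=1}^d\big(\relu{x_i+q_i}-\relu{q_i}\big),\qquad q_i=e^{\alpha x_i}-\sum_{j\ne i}e^{\alpha x_j},
\]
is a uniform limit on the cube of depth 3 softplus networks of width $2d$. Each summand lies in $[0,1]$. If the coordinates are distinct and $\alpha\to\infty$, then $q_i\to+\infty$ for the largest coordinate and $q_i\to-\infty$ for the others. The function thus converges boundedly and almost everywhere to $f_d$. \qed

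\subsection{Proof of Cor.~\ref{cor:main}}

For Item~1, combine Thm.~\ref{thm:up3} with Thm.~\ref{thm:low3}, applied to a value of $k$ that attains the minimum in $\kappa(\gamma,\beta)$. The latter applies because $d\le m=o(d^2)$.

For Item~2, we may pass to subsequences and assume $m=d^{\mu+o(1)}$ with $\mu_k\le\mu\le\mu_{k-1}$. We have $\kappa(\mu-1,\mu)=\min_{l\ge3}\kappa_l(\mu)$, where
\[
\kappa_l(\mu)=\mu\,\frac{l^2-1}{l-2}-(l-1),\qquad
\kappa_{l+1}(\mu)-\kappa_l(\mu)=\mu\Big(1-\frac3{(l-1)(l-2)}\Big)-1.
\]
These differences increase with $l$ and equal $\mu/\mu_l-1$ for $l\ge4$. So $l=k$ attains the minimum. If $\mu<2$, Item~1 finishes the proof. If $\mu=2$, then $k=5$ and $\kappa_4(2)=\kappa_5(2)=12$. In this case we use Thm.~\ref{thm:up3}, and Thm.~\ref{thm:low3} for ties of size $4$, which applies because $m\le d^2/7$.

For Item~3, note that $\mu(c)$ is attained and exceeds $1$, since the fractions that define it approach $1$ from above when $c>3$. We have $\min_l\kappa_l(\mu)<c$ for $1<\mu<\mu(c)$, and $\min_l\kappa_l(\mu)>c$ for $\mu>\mu(c)$. The exponent now follows from Item~1, monotonicity in the width, and Prop.~\ref{prop:zero}. Finally, Thm.~\ref{thm:low3} with $k=3$ gives error $\Omega(d^{-14})$ at width $\lfloor(1/4-\tau)d^2\rfloor$ for every fixed $0<\tau<1/4$. Together with Prop.~\ref{prop:zero}, this settles the case $c>14$. \qed

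\section{Technical lemmas}

We use the supersaturation theorem for cliques, stated for the complementary graph.

\begin{theorem}[Erd\H{o}s and Simonovits \cite{ES}]\label{thm:super}
For every $k\ge3$ and $\tau>0$ there is $\alpha>0$ such that, for all sufficiently large $d$, every graph with $d$ vertices and at most $\big(\frac1{2(k-1)}-\tau\big)d^2$ edges has at least $\alpha\binom dk$ independent sets of size $k$.
\end{theorem}

\begin{lemma}\label{lem:interp}
Let $g\in C^2(\R)$ vanish outside $[-R,R]$ and satisfy $|g''|\le C_0$. Let $h>0$ be such that $2R/h$ is an integer. Then there is a random linear combination $\tilde g$ of at most $4R/h+1$ ReLUs that vanishes outside $[-R,R]$ and satisfies, for every $t$,
\[
\E\,\tilde g(t)=g(t),\qquad|\tilde g(t)-g(t)|\le C_0h^2.
\]
\end{lemma}

\begin{proof}
Divide $[-R,R]$ into intervals of length $h$. Translate one of them to $[0,h]$, and let $\ell$ be the affine function that agrees with $g$ at its endpoints. On this interval,
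\[
g(t)=\ell(t)-\int_0^h\Gamma(t,u)g''(u)\,du,\qquad\Gamma(t,u)=\min\{t,u\}-\frac{tu}h\in\Big[0,\frac h4\Big].
\]
Draw $u$ uniformly from $[0,h]$ and set $\tilde g(t)=\ell(t)-h\,\Gamma(t,u)g''(u)$. This function has mean $g(t)$ and differs from $g(t)$ by at most $C_0h^2/2$. It is piecewise linear with one interior breakpoint, and it agrees with $g$ at both endpoints. Do this on every interval and extend by zero. The result is a continuous piecewise-linear function with compact support and at most $4R/h+1$ breakpoints, so it is a combination of that many ReLUs.
\end{proof}

\end{document}
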